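\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=0.9in]{geometry}
\usepackage{indentfirst}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\tr}{tr}
\newcommand{\qed}{\hfill$\square$\medskip}

\title{Wavelet least squares for time-varying STAR models:\\ a simpler proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The coefficient curves of a time-varying spatio-temporal autoregressive (tvSTAR) model can be estimated by least squares in a wavelet basis. Chen, Morettin and Chiann (2023) stated bias and mean squared error bounds and a central limit theorem for this estimator. We derive these results from a single mean square expansion, using only elementary properties of Gaussian quadratic forms. The moment bounds hold at the stated rates, even in operator norm. The central limit theorem holds with the stated covariance, but it needs an explicit centering term. We determine exactly when this term can be dropped, and show that without it the theorem is false at the prescribed resolution level.
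\end{abstract}

\noindent{\small\textbf{Keywords} Asymptotic bias, Gaussian quadratic forms, Least squares, Local stationarity, Wavelets}

\section{Introduction}

Space-time autoregressions, developed by Cliff and Ord (1975) and Pfeifer and Deutsch (1980), explain the observation at a site by earlier observations at that site and at its neighbors. Their classical theory requires constant coefficients. The locally stationary processes of Dahlhaus (1997, 2000) allow the coefficients to be curves in rescaled time, which can then be estimated by series methods.

Dahlhaus et al. (1999) studied wavelet least squares for scalar time-varying autoregressions, Chiann and Morettin (2005) for linear systems, and Sato et al. (2007) for vector autoregressions. Chen et al. (2023) treated the tvSTAR model with $n$ sites, $T$ time points and about $\sqrt T$ wavelets per curve. Their Proposition 1 bounds the bias and the mean squared error, by estimates adapted from the first two of these papers. Their Proposition 2 asserts asymptotic normality, by an argument that follows the third and uses a law of large numbers for mixingales and a martingale central limit theorem. Recently, Ding et al. (2026) obtained uniform rates in probability for a much wider class of processes, with $o(T^{1/4})$ basis functions per curve.

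In this paper we give one self-contained argument for both propositions. On a dyadic interval of the finest scale the regression has a bounded number of parameters. There, one Gaussian integral controls the inverse of the Gram matrix, and convexity carries the bound to the whole interval. What remains is a computation with quadratic forms. No mixingale theory, martingale limit theorem, matrix concentration inequality or estimate from the papers above is needed.

Two statements of Chen et al. (2023) cannot be proved as printed. In their Proposition 1(i), $E(\hat\beta)$ is a misprint for $E(\hat\beta)-\beta$. More seriously, their Proposition 2 omits a bias which, at their resolution level, has the same order as the standard deviation. We prove it with the bias included, which gives the printed version in every case where that version is true.

Several ideas are borrowed. Expanding the inverse Gram matrix about its mean is the starting point of Dahlhaus et al. (1999) and Chen et al. (2023). Comparing empirical and theoretical norms interval by interval is familiar from spline regression, see Huang (2003). Findley and Wei (2002) bounded inverse moments for vector autoregressions of fixed dimension, and Ziemann (2022) used Laplace transforms of Gaussian quadratic forms to control the smallest eigenvalue. The bias is the autoregressive bias of Marriott and Pope (1954) accumulated over many parameters, an effect found in other models by Nickell (1981) and Mikusheva and S{\o}lvsten (2023).

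Section 2 collects the background. Section 3 describes the model and states the results, Section 4 gives the counterexample, and Section 5 contains further comments. The proofs are in the Appendix.

\section{Background}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\preceq$ for the order of symmetric matrices. The symbol $\|x\|_r$ is the $L^r$ norm of $|x|$ for a random vector, and of $\|x\|$ for a random matrix. Positive constants $c,C$ do not depend on $T$ or on the resolution level, and all bounds are for large $T$.

\subsection{Locally stationary processes}

A centered Gaussian array is locally stationary in the sense of Dahlhaus (2000) when
\[
Z_t=Z_{t,T}=\int_{-\pi}^{\pi}e^{i\lambda t}A^0_{t,T}(\lambda)\,d\omega(\lambda),
\]
where $\omega$ has orthonormal increments and $A^0_{t,T}(\lambda)$ is uniformly within $O(1/T)$ of a transfer function $A(t/T,\lambda)$, continuous in time. As usual, $A$ is taken to be bounded. The only consequence we need is
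\begin{equation}\label{var}
\Cov(Z_t)\preceq CI,\qquad 1\le t\le T.
\end{equation}

\subsection{Wavelets}

Let $\{\psi_{-1,0}\}\cup\{\psi_{j,k}:j\ge0,\ 0\le k<2^j\}$ be an orthonormal basis of $L^2[0,1]$ obtained from a compactly supported $C^1$ scaling function $\varphi$ and wavelet $\psi$, by periodization or by the boundary correction of Cohen et al. (1993). Each $\psi_{j,k}$ is bounded by $C2^{j/2}$, has Lipschitz constant at most $C2^{3j/2}$, and is supported on an interval (modulo 1) of length $C2^{-j}$. At each level the supports have bounded overlap. The levels $j<J$ span a space $V_J$ of dimension $2^J$.

Divide $(0,1]$ into the \emph{cells} $I_k=(k2^{-J},(k+1)2^{-J}]$. If $f\in V_J$ is restricted to a cell and the cell is rescaled to $[0,1]$, the result lies in a fixed finite-dimensional space $U$ of continuous functions. This space is spanned by the integer translates of $\varphi$ (and of the boundary scaling functions) that meet $[0,1]$. The $L^2$ unit sphere of $U$ is bounded and equicontinuous, so Riemann sums converge uniformly on it. Hence, for fixed $p$ and $2^J/T\to0$, uniformly in $k$ and $f\in V_J$,
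\begin{equation}\label{cell}
\sup_{I_k}|f|^2\le C2^J\int_{I_k}|f|^2,\qquad
\frac1T\sum_{t>p,\ t/T\in I_k}|f(t/T)|^2=(1+o(1))\int_{I_k}|f|^2 .
\end{equation}
The same holds for vector functions with coordinates in $V_J$.

\subsection{Gaussian quadratic forms}

Let $g$ be a standard Gaussian vector. For a symmetric matrix $A$, call $q=g'Ag-\tr A$ a \emph{form}, and put $[q]=\|A\|$. Diagonalization gives $\log Ee^{q}=\sum_{r\ge2}2^{r-1}\tr(A^r)/r$ for small $A$. Thus $\|q\|_2^2=2|A|^2$, and the joint cumulant of $r\ge2$ forms is $2^{r-1}/r$ times the sum of the traces of the $r!$ ordered products of their matrices. It follows that
\begin{equation}\label{cum}
|\cum(q_1,\dots,q_r)|\le C_r\|q_1\|_2\|q_2\|_2\,[q_3]\cdots[q_r].
\end{equation}
Since $[q]\le\|q\|_2$, writing moments in terms of cumulants gives
\begin{equation}\label{mom}
\|q\|_r\le C_r\|q\|_2 .
\end{equation}
By Minkowski's inequality for the sum of squared coordinates, \eqref{mom} also holds for vectors of forms and for centered Gaussian vectors, in any dimension. Finally, if $x=A_1g$ and $y=A_2g$, then $q=x'y-Ex'y$ is the form with matrix $(A_1'A_2+A_2'A_1)/2$, so
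\begin{equation}\label{bil}
\|q\|_2^2\le2\tr(\Cov x\,\Cov y),\qquad [q]^2\le\|\Cov x\|\,\|\Cov y\|.
\end{equation}

\section{Time-varying STAR model}

\subsection{The model}

Let $W^{(0)}=I_n,W^{(1)},\dots$ be the $n\times n$ spatial weight matrices, with $n$ fixed. The tvSTAR model is
\begin{equation}\label{model}
Z_t=\sum_{s=1}^p\sum_{l=0}^{\lambda_s}\phi_{sl}(t/T)W^{(l)}Z_{t-s}+\epsilon_t=X_t\phi(t/T)+\epsilon_t,\qquad t=1,\dots,T.
\end{equation}
Here $X_t$ has the $s_a=\sum_s(1+\lambda_s)$ columns $W^{(l)}Z_{t-s}$, and $\phi$ is the vector of the curves $\phi_{sl}=\sum_{j,k}\beta^{sl}_{j,k}\psi_{j,k}$. The innovation $\epsilon_t$ is $\mathcal N(0,\Sigma)$, with $\Sigma$ positive definite, and is independent of the past. The weight matrices are linearly independent, since otherwise the least squares estimator does not exist. Therefore
\begin{equation}\label{W}
cI\preceq\Sigma\preceq CI,\qquad \|W^{(l)}\|\le C,\qquad \Big|\sum_la_lW^{(l)}\Big|^2\ge cn\sum_la_l^2 .
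\end{equation}

Let $N=n(T-p)$ and $m=s_a2^J$, and let $\beta\in\mathbb R^m$ contain the coefficients $\beta^{sl}_{j,k}$ with $j<J$. For $w\in\mathbb R^m$, let $f_w$ be the $\mathbb R^{s_a}$-valued function with wavelet coefficients $w$, so that $\int|f_w|^2=|w|^2$. Put $R=\phi-f_\beta$. Stacking \eqref{model} over $p<t\le T$ gives
\[
\mathbf Z=\Psi\beta+S+\epsilon,\qquad\text{where}\quad \Psi w=\big(X_tf_w(t/T)\big)_t,\quad S=\big(X_tR(t/T)\big)_t .
\]

\subsection{Estimation}

The estimator is $\hat\beta=(\Psi'\Psi)^{-1}\Psi'\mathbf Z$. We use three of the four assumptions of Chen et al. (2023), with their labels. Their cumulant condition A.3 is not needed.
\begin{itemize}
\item[A.1] Each $\phi_{sl}$ is bounded and lies in a Besov class: for some $1<p_0,q_0\le\infty$ and some $d$,
\[
\Big(2^{j(d+1/2-1/p_0)}\,\|\beta^{sl}_{j,\cdot}\|_{\ell^{p_0}}\Big)_j\in\ell^{q_0},\qquad u:=d+\frac12-\frac1{\min\{p_0,2\}}>1 .
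\]
\item[A.2] The wavelets have compact support and regularity greater than $d$. Since $d>1$, Section 2.2 applies.
\item[A.4] The process is centered, Gaussian and locally stationary.
\end{itemize}
Chen et al. (2023) print the weight in A.1 as $2^{ju}$. This is the same condition if $p_0\le2$. If $p_0>2$ it is weaker, although their proof uses the tail bound of the Besov class. Appendix \ref{literal} covers the printed condition too.

Their resolution level is given by $2^{J-1}\le\sqrt T\le2^J$. Since $u>1$, it satisfies
\begin{equation}\label{J}
2^J\le2\sqrt T,\qquad N2^{-2Ju}\to0,
\end{equation}
and we allow any $J=J(T)$ with these two properties.

\begin{prop}\normalfont
Under A.1, A.2, A.4 and \eqref{J}, the matrix $\Psi'\Psi$ is almost surely invertible for large $T$, and
\begin{itemize}
\item[(i)] $|E(\hat\beta)-\beta|=O((nT)^{-1/2})$;
\item[(ii)] $\|E[(\hat\beta-\beta)(\hat\beta-\beta)']\|=O((nT)^{-1})$.
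\end{itemize}
\end{prop}

\textbf{Proof.} This is given in Appendix \ref{p1}.

\medskip
For the limit distribution, define
\[
M=E[\Psi'\Psi],\qquad M_\Sigma=E[\Psi'(I\otimes\Sigma)\Psi],\qquad B=-M^{-1}E[\Psi'\Psi M^{-1}\Psi'\epsilon].
\]

\begin{prop}\normalfont
Under the same assumptions, $|B|\le C2^J/N$. Let $H=H_T$ be deterministic matrices with $K$ rows for which $\Gamma=\lim NHM^{-1}M_\Sigma M^{-1}H'$ exists. Then
\[
\sqrt N\,H(\hat\beta-\beta-B)\xrightarrow{D}\mathcal N_K(0,\Gamma).
\]
Consequently,
\begin{equation}\label{printed}
\sqrt N\,H(\hat\beta-\beta)\xrightarrow{D}\mathcal N_K(0,\Gamma)
\end{equation}
holds if and only if $\sqrt N\,HB\to0$. In particular, it holds whenever $2^J=o(\sqrt N)$.
\end{prop}

\textbf{Proof.} This is given in Appendix \ref{p2}.

\medskip
For $\Sigma=I$, the normalization implicit in the proof of Chen et al. (2023), $\Gamma$ is their matrix $\lim NHE[\Psi'\Psi]^{-1}H'$.

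\section{An example}

We show that \eqref{printed} can fail when $2^{J-1}\le\sqrt T\le2^J$. Take any $n$ and the stationary process
\[
Z_t=\theta Z_{t-1}+\epsilon_t,\qquad 0<\theta<1,\quad\Sigma=I_n,
\]
fitted with $p=1$, $\lambda_1=0$ and periodized wavelets, so that $\psi_{-1,0}\equiv1$. All four assumptions of Chen et al. (2023) hold. Let $H=(1,0,\dots,0)$, which selects $\beta_{-1,0}=\theta$.

Let $\psi_t$ be the vector of the $2^J$ basis functions at $t/T$, and put
\[
\gamma=(1-\theta^2)^{-1},\qquad P=\sum_{t=2}^T\psi_t\psi_t',\qquad \kappa_{t,s}=\psi_t'P^{-1}\psi_s .
\]
Then $M=n\gamma P$, and $\|P/T-I\|\to0$ by \eqref{cell}. So $\Gamma=1-\theta^2$. The formula for Gaussian fourth moments shows that $E[|Z_{t-1}|^2Z_{s-1}'\epsilon_s]$ equals $2n\gamma\theta^{2(t-s)-1}$ for $t>s$, and is zero otherwise. Hence
\[
-HMB=\frac1{n\gamma}\sum_{t,s}\kappa_{t,s}E[|Z_{t-1}|^2Z_{s-1}'\epsilon_s]=2\sum_{h\ge1}\theta^{2h-1}\sum_{s=2}^{T-h}\kappa_{s+h,s}.
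\]
By Section 2.2, $|\psi_s|\le C2^{J/2}$ and $|\psi_{s+h}-\psi_s|\le C2^{3J/2}h/T$, so $|\kappa_{s+h,s}-\kappa_{s,s}|\le Ch/T$. The numbers $\kappa_{s,s}$ lie in $[0,1]$ and add up to $2^J$. The inner sum is therefore $2^J+O(h)$, and $-HMB=2\theta\gamma2^J+O(1)$. Since $\|M/(N\gamma)-I\|\to0$ and $|B|\le C2^J/N$, we obtain
\[
\sqrt N\,HB=-(2\theta+o(1))\,2^J/\sqrt N ,
\]
which stays away from zero. Along $T=4^J$, for instance, Proposition 2 gives
\[
\sqrt N(\hat\beta_{-1,0}-\theta)\xrightarrow{D}\mathcal N\big(-2\theta/\sqrt n,\ 1-\theta^2\big).
\]

The step that fails in Chen et al. (2023) is the application of Slutsky's theorem to $(\Psi'\Psi)^{-1}\Psi'\epsilon$, whose factors have growing dimension. The vector $B$ is the mean of their term $T_{21}$. Their bound for that term is $O(2^J/(nT))$, which is not $o(N^{-1/2})$ at their resolution level.

\section{Further comments}

The uncentered limit \eqref{printed} holds for every $H$ as in Proposition 2 in three natural situations.
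\begin{itemize}
\item[(i)] The resolution is coarser, with $T^{1/(2u)}\ll2^J\ll T^{1/2}$. This range is not empty, because $u>1$.
\item[(ii)] The curves lie in $V_J$ for a fixed $J$. Then $S=0$, and the second condition in \eqref{J}, which serves only to bound $S$, is not needed.
\item[(iii)] The resolution is the original one, but $n\to\infty$ with $n=o(T^{u-1})$, and \eqref{var} and \eqref{W} hold uniformly in $n$. The constants in Appendices \ref{p1} and \ref{p2} depend on $n$ only through these bounds.
\end{itemize}
Our proof relies on Gaussian innovations and compactly supported wavelets, both of which are among the original assumptions. Like the original propositions, it does not cover moving average terms.

\appendix
\section{Appendix}

\subsection{Proof of Proposition 1}\label{p1}

The entries of $\Psi$, $\epsilon$ and $S$ are linear in $Z_1,\dots,Z_T$, and hence in one standard Gaussian vector. So Section 2.3 applies to them. We begin with a standard Lyapunov argument.

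\begin{lemma}\normalfont
For all deterministic $a,a_t\in\mathbb R^{s_a}$ and $y_t\in\mathbb R^n$, $p<t\le T$,
\begin{equation}\label{X}
cn|a|^2\le E|X_ta|^2\le Cn|a|^2,\qquad E\Big(\sum_ty_t'X_ta_t\Big)^2\le C\sum_t|y_t|^2|a_t|^2 .
\end{equation}
\end{lemma}

\textbf{Proof.} Let $x_t=(Z_{t-1}',\dots,Z_{t-p}')'$ and $\Omega_t=\Cov x_t$. Applying \eqref{model} $p$ times gives $x_t=\Pi_tx_{t-p}+\zeta_t$, where $\Pi_t$ is deterministic and $\zeta_t$ is a linear function of $\epsilon_{t-1},\dots,\epsilon_{t-p}$. These innovations are recovered from $\zeta_t$ by a unit triangular matrix of bounded norm, so $\Cov\zeta_t\succeq cI$. Together with \eqref{var}, this gives $cI\preceq\Omega_t\preceq CI$. By \eqref{W}, $X_ta=\Lambda_ax_t$ for a matrix $\Lambda_a$ with $n$ rows, $\|\Lambda_a\|\le C|a|$ and $|\Lambda_a|^2\ge cn|a|^2$. The first claim follows.

For $t>2p$ we have $\Pi_t\Omega_{t-p}\Pi_t'=\Omega_t-\Cov\zeta_t\preceq\rho^2\Omega_t$ with a constant $\rho<1$, that is, $\|\Omega_t^{-1/2}\Pi_t\Omega_{t-p}^{1/2}\|\le\rho$. Multiplying these matrices yields
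\begin{equation}\label{decay}
\|\Pi_t\Pi_{t-p}\cdots\Pi_{t-(i-1)p}\|\le C\rho^i,\qquad t-ip>p,
\end{equation}
and so $\|\Cov(x_t,x_{t-ip})\|\le C\rho^i$. Thus $\Var(\sum z_t'x_t)\le C\sum|z_t|^2$ when $t$ runs over one residue class modulo $p$. As there are only $p$ classes, the same holds for the full sum. Take $z_t=\Lambda_{a_t}'y_t$. \qed

By \eqref{cell} and \eqref{X}, $cNI\preceq M\preceq CNI$. Put
\[
\delta=2^J/N,\qquad Y=\Psi M^{-1/2},\qquad G=Y'Y,\qquad \xi=Y'\epsilon .
\]
Then $EG=I$, and $2^J\le C\sqrt N$ by \eqref{J}. Apply the second part of \eqref{X} to each column of $\Psi$ and add, using $\sum_{j<J}\sum_k\psi_{j,k}^2\le C2^J$. This gives $E|\Psi'y|^2\le C2^J|y|^2$. Hence, for every unit vector $v$,
\begin{equation}\label{Y}
\Cov(Yv)\preceq E[YY']\preceq C\delta I,\qquad \tr\Cov(Yv)=1 .
\end{equation}
Since $\epsilon_t$ is independent of the past, $E\xi=0$ and $\Cov\xi=M^{-1/2}M_\Sigma M^{-1/2}$. So $v'\xi=(Yv)'\epsilon$ is a form, and \eqref{W}, \eqref{bil} and \eqref{Y} give
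\begin{equation}\label{xi}
cI\preceq\Cov\xi\preceq CI,\qquad [v'\xi]\le C\sqrt\delta .
\end{equation}

The next lemma bounds the error made by linearizing $G^{-1}$ at $I$. Let
\[
\chi(x)=x^{-1}-2+x=(x-1)^2/x,\qquad x>0 .
\]

\begin{lemma}\normalfont
The matrix $G$ is almost surely invertible, and $\|\chi(G)\|_4\le C2^{J/4}\delta$.
\end{lemma}

\textbf{Proof.} Let $\Psi_k$ consist of the rows of $\Psi$ with $t/T\in I_k$. The random vectors $\Psi_kw$, $w\in\mathbb R^m$, form a space of dimension $\ell\le s_a\dim U$. Let the columns of $Y_k$ be an orthonormal basis of this space for the inner product $E[x'y]$, and put $G_k=Y_k'Y_k$. Then $EG_k=I_\ell$, and $\Psi_k=Y_kL_k$ with $L_k$ deterministic. By \eqref{X} and \eqref{cell},
\[
\|\Cov(\Psi_kw)\|\le C\sup_{I_k}|f_w|^2\le C2^J\int_{I_k}|f_w|^2\le C\delta\,E|\Psi_kw|^2 .
\]
So $\Cov(Y_ka)$ has trace $|a|^2$ and norm at most $C\delta|a|^2$, for every $a\in\mathbb R^\ell$. Applying \eqref{bil} and \eqref{mom} to the $\ell^2$ entries of $G_k-I$ gives $\|G_k-I\|_r\le C_r\sqrt\delta$.

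For the inverse, fix an integer $r\ge1$ and put $\nu=2r\ell+1$. For an $\ell\times2r$ matrix $V$, let $\mu_i$ be the eigenvalues of the covariance matrix of $\mathrm{vec}(Y_kV)$. They add up to $|V|^2$, and by the Cauchy--Schwarz inequality each is at most $C\delta|V|^2$, which is at most $|V|^2/\nu$ for large $T$. Concavity of the logarithm then gives $\prod_i(1+\mu_i)\ge(1+|V|^2/\nu)^\nu$. Integrating over $V\in\mathbb R^{2r\ell}$,
\[
(2\pi)^{r\ell}E(\det G_k)^{-r}=\int Ee^{-|Y_kV|^2/2}\,dV=\int\prod_i(1+\mu_i)^{-1/2}\,dV\le\int\Big(1+\frac{|V|^2}{\nu}\Big)^{-\nu/2}dV\le C_r .
\]
Since $\|G_k^{-1}\|\le\|G_k\|^{\ell-1}/\det G_k$, we obtain $\|G_k^{-1}\|_8\le C$, and so
\[
\|\chi(G_k)\|_4\le\|G_k-I\|_{16}^2\,\|G_k^{-1}\|_8\le C\delta .
\]

Finally, $\Psi'\Psi=\sum_kL_k'G_kL_k$ and $M=\sum_kL_k'L_k$. Every eigenvalue of $G$ therefore lies between the smallest and the largest of the eigenvalues of all the $G_k$. As $\chi$ is convex and nonnegative, $\|\chi(G)\|\le\max_k\|\chi(G_k)\|$. There are $2^J$ cells, so $E\|\chi(G)\|^4\le C2^J\delta^4$. \qed

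Both propositions come from the following expansion.

\begin{lemma}\normalfont
Uniformly over unit vectors $v\in\mathbb R^m$,
\[
|v'M^{1/2}B|\le C2^J/\sqrt N,\qquad \big\|v'M^{1/2}(\hat\beta-\beta-B)-v'\xi\big\|_2\to0 .
\]
\end{lemma}

\textbf{Proof.} Put $\eta=(G-I)v$. From $G^{-1}=I-(G-I)+\chi(G)$,
\begin{equation}\label{exp}
v'M^{1/2}(\hat\beta-\beta)=v'\xi-\eta'\xi+v'\chi(G)\xi+v'G^{-1}Y'S .
\end{equation}
We treat the last three terms in turn.

\emph{The term $\eta'\xi$.} Its mean is $-v'M^{1/2}B$. The coordinate $\eta_i$ is the centered inner product of $Yv$ with the $i$th column of $Y$. So \eqref{bil} and \eqref{Y} give
\[
\|\eta\|_2^2\le2\tr\big(E[YY']\Cov(Yv)\big)\le C\delta .
\]
By \eqref{xi}, $\|\xi\|_2^2\le Cm$. Thus $|E\eta'\xi|\le C\sqrt{m\delta}\le C2^J/\sqrt N$, which is the first claim. Next,
\[
\Var(\eta'\xi)=\tr(\Cov\eta\,\Cov\xi)+\sum_{i,j}E[\eta_i\xi_j]\,E[\eta_j\xi_i]+\sum_{i,j}\cum(\eta_i,\eta_j,\xi_i,\xi_j).
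\]
Because $\Cov\xi\preceq CI$, the first term is at most $C\|\eta\|_2^2$, and the second is at most $\sum_i|E[\eta_i\xi]|^2\le C\|\eta\|_2^2$. By \eqref{cum} and \eqref{xi}, the third is at most $C\delta(\sum_i\|\eta_i\|_2)^2\le Cm\delta\|\eta\|_2^2$. As $m\delta\le C$, we conclude that $\Var(\eta'\xi)\le C\delta\to0$.

\emph{The term $v'\chi(G)\xi$.} By Lemma 2 and \eqref{mom}, its $L^2$ norm is at most
\[
\|\chi(G)\|_4\|\xi\|_4\le C2^{3J/4}\delta\le CN^{-1/8}.
\]

\emph{The truncation term.} Since $\|G^{-1}Y'\|^2=\|G^{-1}\|\le2+\|\chi(G)\|$, Lemma 2 gives $\|G^{-1}Y'\|_8\le C$. By \eqref{mom} and \eqref{X},
\begin{equation}\label{S}
\|G^{-1}Y'S\|_2\le C\|S\|_4\le C\sqrt N\Big(\frac1T\sum_t|R(t/T)|^2\Big)^{1/2}.
\end{equation}
Assumption A.1 implies $\sum_k(\beta^{sl}_{j,k})^2\le C2^{-2ju}$, by H\"older's inequality when $p_0>2$. Each $\psi_{j,k}$ is nonzero at no more than $C(1+T2^{-j})$ of the points $t/T$, and the supports have bounded overlap. So for $j\ge J$,
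\[
\frac1T\sum_t\Big(\sum_k\beta^{sl}_{j,k}\psi_{j,k}(t/T)\Big)^2\le C\Big(1+\frac{2^j}T\Big)2^{-2ju}\le C2^{j-J}2^{-2ju}.
\]
Adding the square roots over $j\ge J$ bounds \eqref{S} by $C\sqrt N2^{-Ju}$, which tends to zero by \eqref{J}. \qed

Lemma 3 and \eqref{xi} give $\|v'M^{1/2}(\hat\beta-\beta)\|_2\le C|v|$ for every $v$. Taking $v=M^{-1/2}w$, we get $\|w'(\hat\beta-\beta)\|_2\le CN^{-1/2}|w|$ for every $w$. This is (ii), and (i) follows by Jensen's inequality. \qed

\subsection{Proof of Proposition 2}\label{p2}

The bound on $B$ follows from Lemma 3 and $M\succeq cNI$. Fix $a\in\mathbb R^K$ and let $v=\sqrt NM^{-1/2}H'a$. Then $\Var(v'\xi)\to a'\Gamma a$, so $|v|$ is bounded by \eqref{xi}. By Lemma 3,
\[
\sqrt N\,a'H(\hat\beta-\beta-B)-v'\xi\to0\quad\text{in }L^2 .
\]
By \eqref{cum} and \eqref{xi}, the cumulant of order $r\ge3$ of $v'\xi$ is $O(\delta^{(r-2)/2})$ and tends to zero. So $v'\xi$ converges in distribution to $\mathcal N(0,a'\Gamma a)$, and the Cram\'er--Wold device gives the centered limit.

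The deterministic sequence $\sqrt NHB$ is bounded. Along any subsequence on which it tends to $b$, the vector $\sqrt NH(\hat\beta-\beta)$ has the limit $\mathcal N_K(b,\Gamma)$. This proves the criterion for \eqref{printed}. \qed

\subsection{The printed form of assumption A.1}\label{literal}

This subsection is needed only if $p_0>2$ and the weight in A.1 is read literally as $2^{ju}$. Let $n$ be fixed and $2^{J-1}\le\sqrt T\le2^J$, as in Chen et al. (2023). We show that both propositions hold as soon as $|\beta^{sl}_{j,k}|\le C2^{-ju}$ with $u>1$. Only the truncation term of \eqref{exp} has to be reconsidered.

Decreasing $u$ if necessary, assume $\alpha=u-1/2\in(1/2,1)$. Level $j$ of the wavelet series is bounded by $C2^{-j\alpha}$ and has Lipschitz constant at most $C2^{j(1-\alpha)}$. Hence $|R|\le C2^{-J\alpha}$, and $\phi$ and $R$ are H\"older continuous of order $\alpha$, uniformly in $J$. Write
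\[
v'G^{-1}Y'S=(Yv)'S-\eta'G^{-1}Y'S .
\]
The last term has $L^2$ norm at most $\|\eta\|_8\|G^{-1}Y'\|_8\|S\|_4\le C2^{J(1/2-\alpha)}\to0$. By \eqref{bil}, \eqref{Y} and \eqref{X}, the variance of $(Yv)'S$ is at most $2\|\Cov S\|\le C\sup|R|^2\to0$.

It remains to bound the mean of $(Yv)'S$. The scaling functions $\varphi_{J,k}$ are an orthonormal basis of $V_J$ and obey the same bounds as the $\psi_{J,k}$. Expanding $f_w$, $w=M^{-1/2}v$, in this basis gives
\[
|E(Yv)'S|^2\le\frac CT\sum_k|b_k|^2,\qquad b_k=\sum_t\varphi_{J,k}(t/T)\,Q_tR(t/T),\quad Q_t=E[X_t'X_t].
\]
For every $k$ we have $|b_k|^2\le CT^22^{-2Ju}=o(T)$. This disposes of the boundedly many $k$ for which the support of $\varphi_{J,k}$ meets $[0,2^{-J}]$.

For the other $k$, use the notation of Lemma 1. The matrices $\Pi_t$ and $\Cov\zeta_t$ are fixed polynomials in $\phi((t-1)/T),\dots,\phi((t-p)/T)$, so
\[
\Omega_{t+h}-\Omega_t=\Pi_t(\Omega_{t+h-p}-\Omega_{t-p})\Pi_t'+O((h/T)^\alpha).
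\]
Iterating and using \eqref{decay} gives $\|\Omega_{t+h}-\Omega_t\|\le C((h/T)^\alpha+\rho^{t/p})$. Now $Q_t$ is a fixed linear function of $\Omega_t$, and $t\ge\sqrt T/2$ on the support of $\varphi_{J,k}$. So $Q_t$ varies there by $O(2^{-J\alpha})$, and replacing it by one of its values changes $b_k$ by $O(T2^{-J/2}2^{-2J\alpha})=O(T^{1-\alpha}2^{-J/2})$.

What is left is a bounded matrix times $\sum_t(\varphi_{J,k}R)(t/T)$. The function $\varphi_{J,k}R$ has integral zero and a support of length $O(2^{-J})$, and it oscillates by $O(2^{J/2}T^{-\alpha})$ on intervals of length $1/T$. Comparison with the integral shows that this sum is also $O(T^{1-\alpha}2^{-J/2})$. Therefore $\sum_k|b_k|^2=o(T)+O(T^{2-2\alpha})=o(T)$, and the mean tends to zero uniformly in $v$. \qed

\section*{References}

\begin{enumerate}
\item Chen, Y., Morettin, P. A. and Chiann, C. (2023) Time-varying STARMA models by wavelets, arXiv:2304.06110.

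\item Chiann, C. and Morettin, P. A. (2005) Time domain nonlinear estimation of time varying linear systems, \textit{Journal of Nonparametric Statistics}, \textbf{17}(3), 365--383.

\item Cliff, A. D. and Ord, J. K. (1975) Space-time modelling with an application to regional forecasting, \textit{Transactions of the Institute of British Geographers}, \textbf{64}, 119--128.

\item Cohen, A., Daubechies, I. and Vial, P. (1993) Wavelets on the interval and fast wavelet transforms, \textit{Applied and Computational Harmonic Analysis}, \textbf{1}(1), 54--81.

\item Dahlhaus, R. (1997) Fitting time series models to nonstationary processes, \textit{The Annals of Statistics}, \textbf{25}(1), 1--37.

\item Dahlhaus, R. (2000) A likelihood approximation for locally stationary processes, \textit{The Annals of Statistics}, \textbf{28}(6), 1762--1794.

\item Dahlhaus, R., Neumann, M. H. and von Sachs, R. (1999) Nonlinear wavelet estimation of time-varying autoregressive processes, \textit{Bernoulli}, \textbf{5}(5), 873--906.

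\item Ding, X., Qian, C. and Wang, J. (2026) Structural approximations for multivariate locally stationary time series with applications to seizure detection in multichannel EEG, arXiv:2612.02763.

\item Findley, D. F. and Wei, C.-Z. (2002) AIC, overfitting principles, and the boundedness of moments of inverse matrices for vector autoregressions and related models, \textit{Journal of Multivariate Analysis}, \textbf{83}(2), 415--450.

\item Huang, J. Z. (2003) Local asymptotics for polynomial spline regression, \textit{The Annals of Statistics}, \textbf{31}(5), 1600--1635.

\item Marriott, F. H. C. and Pope, J. A. (1954) Bias in the estimation of autocorrelations, \textit{Biometrika}, \textbf{41}, 390--402.

\item Mikusheva, A. and S{\o}lvsten, M. (2023) Linear regression with weak exogeneity, arXiv:2308.08958.

\item Nickell, S. (1981) Biases in dynamic models with fixed effects, \textit{Econometrica}, \textbf{49}(6), 1417--1426.

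\item Pfeifer, P. E. and Deutsch, S. J. (1980) A three-stage iterative procedure for space-time modeling, \textit{Technometrics}, \textbf{22}(1), 35--47.

\item Sato, J. R., Morettin, P. A., Arantes, P. R. and Amaro Jr, E. (2007) Wavelet based time-varying vector autoregressive modelling, \textit{Computational Statistics \& Data Analysis}, \textbf{51}(12), 5847--5866.

\item Ziemann, I. (2022) A note on the smallest eigenvalue of the empirical covariance of causal Gaussian processes, arXiv:2212.09508.
\end{enumerate}

\end{document}
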